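# The Computational Threshold of Restricted Isometry for Stable Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\kappa$ be the condition number of a sensing matrix on $tk$-sparse vectors. Recovery of $k$-sparse signals by $\ell_1$ minimization is guaranteed only up to the sharp bound $\kappa=4t-2-o(1)$. For large $t$, we give a polynomial time algorithm that recovers every such signal, exactly without noise and stably with noise, when $\kappa\le 4t-1-(\frac12+\epsilon)/t$. Under a standard conjecture on learning single-index models, stable recovery is intractable at $\kappa=4t-1-(\frac12-\epsilon)/t$. This determines the computational threshold up to an additive $o(1/t)$.

## 1 Introduction

Sparse linear regression is a basic problem in high dimensional learning, with applications to feature selection, compressed sensing and model compression.

We are given $A\in\mathbb R^{m\times N}$ and $y$ with $\|y-Ax^*\|\le\xi$, and we wish to estimate the $k$-sparse vector $x^*$. The usual assumption is restricted isometry: for an integer $t\ge2$,
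$$\|x\|^2\le\|Ax\|^2\le\kappa\|x\|^2\qquad\text{for all $tk$-sparse }x.\tag{1}$$
For any finite $\kappa$, exhaustive search over supports has error at most $2\xi$. Efficient methods need more. Since Candès and Tao [5], much work has gone into the range of $\kappa$ allowed by the convex program
$$\underset{x}{\text{minimize}}\ \|x\|_1\quad\text{subject to}\quad\|Ax-y\|\le\xi.\tag{2}$$
Cai and Zhang [4] proved that (2) succeeds below
$$\kappa_{\ell_1}(t)=(\sqrt t+\sqrt{t-1})^2=4t-2-O(1/t),$$
and can fail above it. The counterexample for $t=2$ is due to Davies and Gribonval [9].

These counterexamples concern a single estimator. They leave open how large $\kappa$ can be if any polynomial time algorithm is allowed.

In this paper we show that for large $t$ the answer is
$$4t-1-\frac{1}{2t}+o(1/t).$$
Our algorithm solves (2), uses a semidefinite program to select coordinates on which the solution errs, and solves (2) again with a small linear penalty on them. Its guarantee is unconditional and holds for all signals. The matching lower bound is a reduction from learning Gaussian single-index models.

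**Related Work.** Reweighted $\ell_1$ minimization [6] also uses a first solution to modify the objective. We know of no guarantee, for it or for any other efficient method, that goes beyond $\kappa_{\ell_1}(t)$ under (1) alone.

Zhang, Wainwright and Jordan [16] proved computational lower bounds for ill-conditioned designs. Buhai, Ding and Tiegel [3] and Kelner et al. [10] reduced negatively spiked sparse PCA to sparse regression. Like them, we hide the signal in an approximate null space. Closest to our question, Lin, Mirrokni and Woodruff [11] showed under a small-set expansion hypothesis that the output sparsity $O(\kappa k)$ of Axiotis and Sviridenko [1] cannot be improved to $O(\kappa^{1-\gamma}k)$. Their result is about approximating the least squares objective, and it determines the exponent of $\kappa$ but no constant. Hardness of *certifying* (1) [2, 15] is a separate question, since here (1) is promised.

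We borrow three techniques. Comparing two sparse representations of a null vector is the method of Cai and Zhang [4]. Selecting well-conditioned columns through a diagonal semidefinite program follows Tropp [13]. We bound that program by clipped Gaussian rounding, as in Charikar and Wirth [7].

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. We write $x_J$ for $x$ with the entries outside $J$ set to zero, $\mathbf 1_J$ for the indicator of $J$, and $u(J)=\sum_{i\in J}u_i$. We let $Q(x)=\|Ax\|^2$, and $d_i\in[1,\kappa]$ is the squared norm of column $i$ of $A$.

## 2 Formulation and Assumptions

Up to scaling, (1) says that the restricted isometry constant satisfies $\delta_{tk}\le(\kappa-1)/(\kappa+1)$. Inputs are rational, and $t$ and $\kappa$ are fixed.

**Definition 2.1 (Stable recovery).** The pair $(t,\kappa)$ is *tractable* if there are a constant $C$ and a randomized polynomial time algorithm with the following property. Given $(A,y,k,\xi)$, where $A$ satisfies (1) and $\|y-Ax^*\|\le\xi$ for a $k$-sparse $x^*$, it returns $\hat x$ with $\|\hat x-x^*\|\le C\xi$ with probability at least $2/3$.

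For $\xi=0$ this requires exact recovery.

Our lower bound uses the *Gaussian single-index model*. A direction $\theta$ is uniform on the unit sphere of $\mathbb R^n$. A sample consists of $\zeta\sim\mathcal N(0,I_n)$ and a label $l$, drawn from a fixed channel applied to $Z=\langle\theta,\zeta\rangle$. The channel has *generative exponent at least three* if $\mathbb E[Z\mid l]=0$ and $\mathbb E[Z^2\mid l]=1$.

**Assumption 2.2.** Fix a channel with finitely many labels and generative exponent at least three. No polynomial time algorithm using $O(n)$ samples finds, with probability at least $1/2$ for all large $n$, a unit vector $\hat\theta$ with $\langle\hat\theta,\theta\rangle\ge1/2$.

This is a weak form of the generative exponent conjecture, which predicts that about $n^{3/2}$ or more samples are needed. Damian et al. [8] proved that prediction for statistical query algorithms and low degree polynomials.

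## 3 Main Results

We first state the recovery guarantee, which does not use Assumption 2.2.

**Theorem 3.1.** For every $\epsilon\in(0,1/10]$ and all sufficiently large $t$, the pair $(t,\kappa)$ with
$$\kappa=4t-1-\frac{1/2+\epsilon}{t}\tag{3}$$
is tractable, by a deterministic algorithm with $C=O(t^5)$.

The next theorem shows that the constant $1/2$ cannot be improved.

**Theorem 3.2.** Under Assumption 2.2, $(t,\kappa)$ is not tractable in each of the following cases:

- (a) $\kappa=4t-1-(1/2-\epsilon)/t$, for any $\epsilon>0$ and all sufficiently large $t$;
- (b) any $t\ge2$, for some $\kappa<2t+2\sqrt{t^2-t}$;
- (c) $t=2$ and $\kappa=6.82$, which corresponds to $\delta_{2k}<0.7443$.

**Isometry constants.** In the usual normalization, the threshold is
$$\delta_{tk}=1-\frac1{2t}-\frac{1+o(1)}{16t^3},\qquad\text{against}\qquad 1-\frac1{2t}-\frac{1+o(1)}{8t^2}\ \text{ for (2).}$$
The value $2t+2\sqrt{t^2-t}$ in (b) is what our construction gives if the whole support is hidden among very many candidates. It is a natural guess for the threshold, and (b) shows that it is too large for every $t$. The better construction confines part of the support to a smaller known set.

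**The algorithm.** We may take $\epsilon$ rational. For $\|v\|_\infty\le1/2$, let $\mathrm{Solve}(v)$ return any $z$ with
$$\|Az-y\|\le2\xi,\qquad \|z\|_1+\langle v,z\rangle\le\|x^*\|_1+\langle v,x^*\rangle.\tag{4}$$
Convex programming finds such a point in polynomial time (Lemma A.3). Let $q=(1-\epsilon/10)\kappa/2$. If $k<t^7$, use exhaustive search. Otherwise:

1. Compute $z=\mathrm{Solve}(0)$ and $s=\operatorname{sign}(z)$.
2. For each pair $\tau_1\le\tau_2$ of nonzero magnitudes of entries of $z$, form $T=\{i:\tau_1\le|z_i|\le\tau_2,\ d_i\ge q\}$, skipping empty sets. Let $P$ project $\mathbb R^T$ onto the orthogonal complement of $s_T$. Let $W=P(qI-A_T^\top A_T)P$, where $A_T$ consists of the columns in $T$. Find a feasible point, within $1$ of optimal, of
$$\text{minimize }\sum_{i\in T}w_i\quad\text{subject to}\quad w\ge0,\quad\operatorname{diag}(w)\succeq W.\tag{5}$$
Set $B=\{i\in T:w_i\le\epsilon\kappa/20\}$.
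3. For each such $B$ and each power of two $\eta\in[t^{-2},1/2]$, compute $\mathrm{Solve}(\eta s_B)$.
4. Truncate every output of Solve to its $k$ largest entries, and return the one with the smallest residual.

## 4 Proof of the Recovery Guarantee

In this section $\kappa$ is given by (3) and $k\ge t^7$. Asymptotic notation refers to $t\to\infty$ with $\epsilon$ fixed, uniformly over all inputs. Fix a set $S$ of size $k$ containing the support of $x^*$, and let $\sigma=\operatorname{sign}(x^*)$.

Suppose step 1 fails. We will show that some set $B$ carries more than half of the $\ell_1$ error outside $S$, but at most about half of the error on $S$. We will also show that every other possible error looks the same on $B$. A penalty on $B$ then removes all of these errors at once.

Call $(h,u)$ *admissible* if $\|Ah\|\le t^{-4}\sqrt k$, $|h_i|\le u_i$ for $i\notin S$, and $u(S^c)=k$. By Lemma A.1, this implies $\|h\|^2=O(k)$. A coordinate $i\notin S$ is *heavy* if $u_i>0.7/t$, and *light* otherwise. We write $H$ for the set of heavy coordinates.

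### 4.1 Random test vectors

A *test vector* is a random vector $X$ with independent coordinates, expected support size at most $tk$, and $\mathbb E\|X\|^2=O(k)$. We apply the lower bound in (1) to some test vectors and the upper bound to others.

**Lemma 4.1.** Let $\|Ah\|\le t^{-4}\sqrt k$, and let $X^+,X^-,Y$ be test vectors with $\mathbb EX^\pm-\mathbb EY=h\pm g$. With a bar denoting the average over the two signs, put
$$D_i=\kappa\,\mathbb EY_i^2-\overline{\mathbb E(X_i^\pm)^2}+d_i\big(\overline{\operatorname{Var}X_i^\pm}-\operatorname{Var}Y_i\big).$$
Then $Q(g)+\sum_iD_i\ge-O(k/t^3)$.

*Proof.* Lemma A.2 gives $\mathbb EQ(X^\pm)\ge\mathbb E\|X^\pm\|^2$ and $\mathbb EQ(Y)\le\kappa\mathbb E\|Y\|^2$, each up to $O(k/t^3)$. By independence, $\mathbb EQ(X)=Q(\mathbb EX)+\sum_id_i\operatorname{Var}X_i$ for any test vector. In particular $Q(\mathbb EY)=O(tk)$, so
$$\overline{Q(\mathbb EX^\pm)}=Q(\mathbb EY+h)+Q(g)\le Q(\mathbb EY)+Q(g)+O(k/t^3).$$
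Combining these bounds proves the claim. ∎

When $g=0$ we take $X^+=X^-=X$, with $X_S=h_S$ and $Y_S=0$. Then $\sum_{i\in S}D_i=-\|h_S\|^2$. Coordinates with $u_i=0$ are set to zero in all test vectors.

We will also use the following fact. If $|\mu|\le a$ and $0<a^2\le V$, there is a variable with values in $\{0,\pm V/a\}$ that has mean $\mu$, has second moment $V$, and is nonzero with probability $a^2/V$. We denote its law by $\mathcal R(\mu,a,V)$.

**Lemma 4.2 (Coarse bound).** Let $(h,u)$ be admissible. For $i\notin S$ put $\pi_i=\min\{1,(t-1)u_i\}$ and $r_i=(1-2d_i(1-\pi_i)/\kappa)_+$. Then
$$\|h_S\|^2+\tfrac14\|h_{S^c}\|^2+\sum_{i\notin S}u_ir_i^2\le k+O(k/t).$$

Note that $r_i\ge1/3$ if $i$ is heavy, and $r_i\ge\epsilon/10$ if $d_i<q$. Such coordinates therefore carry little mass when $\|h_S\|^2$ is close to $k$.

*Proof.* Take independent $\beta_i\sim\mathrm{Bernoulli}(\pi_i)$ and set
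$$X_i=\frac{(1+r_i)h_i\beta_i}{2\pi_i},\qquad Y_i=-\frac{(1-r_i)h_i\beta_i}{2\pi_i}.$$
These are test vectors since $\sum\pi_i\le(t-1)k$. We have $\mathbb EX_i^2\ge h_i^2/4$, and $r_i=1$ whenever $\pi_i=1$. Hence
$$D_i+\frac{h_i^2}4\le\frac{h_i^2}{4\pi_i}\Big[\kappa(1-r_i)^2+4d_ir_i(1-\pi_i)\Big]=\frac{\kappa h_i^2(1-r_i^2)}{4\pi_i}\le\frac{\kappa u_i(1-r_i^2)}{4(t-1)}.$$
Now sum over $i$ and apply Lemma 4.1. ∎

So far $Y$ has used only $(t-1)k$ of its $tk$ coordinates. Using all of them gives a finer bound.

**Lemma 4.3 (Fine bound).** Let $(h,u)$ be admissible. Let $e$ be supported on the light coordinates, with $|e_i|\le5/t$ and $\sum u_ie_i=k/(4t-2)$. Then
$$\|h_S\|^2+\frac{u(H)}{10}\le k-\frac{(1/2+\epsilon)k}{4t^2}+\sum_iu_ie_i^2+\sum_id_ie_ih_i^2+O(k/t^3).$$

*Proof.* Put $E=\sum u_ie_i^2=O(k/t^2)$ and $\lambda=\frac1{4t-2}+\frac{E}{4(t-1)k}$. For light $i$, take
$$X_i\sim\mathcal R\Big(\tfrac{1-e_i}2h_i,\tfrac{1-e_i}2u_i,\lambda u_i\Big),\qquad Y_i\sim\mathcal R\Big(-\tfrac{1+e_i}2h_i,\tfrac{1+e_i}2u_i,\lambda u_i\Big).$$
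These laws exist because $u_i\le0.7/t$. They give $D_i=(\kappa-1)\lambda u_i+d_ie_ih_i^2$.

For heavy $i$, let $\pi_i=\min\{1,u_i/(4\lambda)\}\ge0.69$ and $\beta_i\sim\mathrm{Bernoulli}(\pi_i)$. Take $X_i=h_i\beta_i$ and $Y_i=-(1-\pi_i)h_i\beta_i/\pi_i$. Using $d_i\le\kappa$ and $\kappa\lambda=1+O(1/t)$,
$$D_i\le\kappa h_i^2(1-\pi_i)\le4\pi_i(1-\pi_i)\kappa\lambda u_i\le\big((\kappa-1)\lambda-\tfrac1{10}\big)u_i.$$

Outside $S$, the expected support sizes of $X$ and $Y$ are at most $\big(k\mp\frac{k}{2t-1}+E\big)/(4\lambda)$. By the choice of $\lambda$, these are at most $(t-1)k$ and $tk$ respectively. So Lemma 4.1 applies. Finally, (3) gives
$$(\kappa-1)\lambda k=k-\frac{(1/2+\epsilon)k}{4t^2}+E+O(k/t^3).\qquad∎$$

### 4.2 Rigidity of errors

When the fine bound is almost tight, $A$ can shrink the perturbations of $h$ that preserve its $\ell_1$ norm outside $S$ by very little.

**Lemma 4.4 (Rigidity).** Suppose $\|Ah\|\le t^{-4}\sqrt k$, $\|g\|^2=O(k)$, and
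$$\|(h+g)_{S^c}\|_1=\|(h-g)_{S^c}\|_1=k.$$
Put $u=(|h+g|+|h-g|)/2$ on $S^c$. Let $\epsilon/(25t^2)\le\tau\le\eta\le2/\sqrt t$. Suppose that $\|h_S\|^2\ge(1-3\eta)k$ and $u(\{i:u_i\le6\tau\})\ge k/8$. Then
$$\|h_S\|^2\le k+O(\tau k),\qquad u(H)=O(\eta k),\qquad\sum_{i\text{ light}}d_ig_i^2\le Q(g)+O(\eta k).$$

*Proof.* The pair $(h,u)$ is admissible, and Lemma 4.2 gives $u(H)=o(k)$. So the light coordinates with $u_i\le6\tau$ have mass at least $k/10$. Let $e$ be constant on them and zero elsewhere, with $\sum u_ie_i=k/(4t-2)$. Both $\sum u_ie_i^2$ and $\sum d_ie_ih_i^2$ are $O(\tau k)$, so Lemma 4.3 gives the first two claims.

For the third, let $\ell=\frac1{2t}\big(1+\frac3{4t}+C_0\eta\big)$ with $C_0$ a large constant. For $i\notin S$ define
$$\mu_i^\pm=\tfrac{1-e_i}2h_i\pm\tfrac18g_i,\qquad a_i^\pm=\tfrac{1-e_i}2u_i\pm\tfrac1{16}\big(|h_i+g_i|-|h_i-g_i|\big).$$
Here $\mu_i^\pm$ is a nonnegative combination of $h_i+g_i$ and $h_i-g_i$, and $a_i^\pm$ is the same combination of their magnitudes. Thus
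$$|\mu_i^\pm|\le a_i^\pm\le\tfrac58u_i,\qquad\sum_{i\notin S}a_i^\pm=\frac k2\cdot\frac{4t-3}{4t-2}.$$
On $S\cup H$ set $X^\pm=h\pm g/8$ and $Y=0$. For light $i$, take
$$X_i^\pm\sim\mathcal R(\mu_i^\pm,a_i^\pm,\ell a_i^\pm),\qquad Y_i\sim\mathcal R\Big(-\tfrac{1+e_i}2h_i,\tfrac{1+e_i}2u_i,\tfrac{1-e_i}2\ell u_i\Big).$$
These laws again exist because $u_i\le0.7/t$. The expected support sizes of $X^\pm$ and $Y$ are at most
$$k+|H|+\frac k{2\ell}\Big(1-\frac1{4t}\Big)\qquad\text{and}\qquad\frac k{2\ell}\Big(1+\frac3{4t}+O(t^{-2})\Big).$$
Since $|H|=O(t\eta k)$ and $\eta=\Omega(t^{-2})$, both are at most $tk$ if $C_0$ is large enough.

On $S\cup H$ we have $D_i\le-h_i^2$. For light $i$,
$$D_i=(\kappa-1)\ell\,\tfrac{1-e_i}2u_i+d_ie_ih_i^2-\tfrac1{64}d_ig_i^2.$$
The first terms sum to at most $(1-\frac3{4t})(1+\frac3{4t}+C_0\eta)k\le(1+C_0\eta)k$. The second terms sum to $O(\tau k)$. Lemma 4.1, with $g/8$ in place of $g$, now gives the claim. ∎

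### 4.3 Locating the error

Call an output $z$ of Solve *accurate* if $\|(x^*-z)_{S^c}\|_1\le3t^4\xi\sqrt k$. Since $\|A(x^*-z)\|\le3\xi$, Lemma A.1 shows that an accurate output has error $O(t^4\xi)$.

In this subsection we assume that the output $z$ of step 1 is not accurate. Let $h=x^*-z$. Rescale $x^*,y,z,\xi$ together so that $\|h_{S^c}\|_1=k$, which does not change the sets in step 2. Then $(h,u)$ is admissible for $u=|h_{S^c}|$.

By (4), $\langle\sigma,h\rangle\ge k$, and hence $\|h_S\|^2\ge k$. Lemma 4.2 gives
$$\|h_S-\sigma\|^2+\|h_{S^c}\|^2+u(H)+u(\{i\notin S:d_i<q\})=O(k/t).\tag{6}$$

**Lemma 4.5 (Error profile).** There are $\tau\in[\epsilon/(25t^2),\,0.7/t]$ and $R=O(1)$ such that $u(\{i:u_i\le\tau\})\ge0.45k$, and the set
$$T=\{i:\tau\le|z_i|\le R\tau,\ d_i\ge q\}$$
satisfies $u(T\setminus S)\ge(1/2+\epsilon/3)k$.

This is where the constant $1/2$ in (3) is used. It forces more than half of the mass of $u$ onto entries that are not too small.

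*Proof.* List the light coordinates by increasing $u_i$. Let $M$ be the shortest initial segment with $u(M)\ge(1-\epsilon)k/2$, which exists by (6). Then $u(M)=(1-\epsilon)k/2+o(k)$. Let $\tau=\max_{i\in M}u_i$.

Apply Lemma 4.3 with $e$ constant on $M$ and zero elsewhere. Dividing by $k$,
$$0\le-\frac{1/2+\epsilon}{4t^2}+\frac1{8(1-\epsilon)t^2}+2\tau+O(t^{-3}).$$
Since $\frac1{2(1-\epsilon)}\le\frac12+0.6\epsilon$, this gives $\tau\ge\epsilon/(25t^2)$.

Apply Lemma 4.3 again, with $e_i=-1/t$ on the light coordinates outside $M$. The required constant value on $M$ is at most $2/t$. We obtain
$$\frac1t\sum_{i\text{ light},\ i\notin M}d_iu_i^2=O(\tau k).$$
So the light coordinates with $d_i\ge q$ and $u_i>R\tau$ have mass $O(k/R)$. This is at most $\epsilon k/10$ for a suitable constant $R$. Outside $S\cup M$ we have $|z_i|=u_i\ge\tau$, and the claim follows from (6). ∎

The set $T$ is among those formed in step 2. It satisfies
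$$|T\setminus S|=\Theta(k/\tau),\qquad|T|=\Theta(k/\tau),\qquad k=O(|T|/t).\tag{7}$$
Let $W$ and $B$ be the matrix and set computed from it.

**Lemma 4.6 (Column selection).** We have $|T\setminus B|=o(|T|)$. Every $x$ supported on $B$ with $\langle s,x\rangle=0$ satisfies $Q(x)\ge(1/2-\epsilon/10)\kappa\|x\|^2$.

*Proof.* The second claim follows from $\operatorname{diag}(w)\succeq W$ and the definition of $B$. For the first, it suffices to show that (5) has value $o(\kappa|T|)$.

Let $f\in[-1,1]^T$ and $f'=Pf$. Then $\|f'\|_\infty\le2$ and $\langle s,f'\rangle=0$. With $T_0=T\setminus S$, put
$$f''=f'_{T_0}-\frac{\langle s,f'_{T_0}\rangle}{|T_0|}s_{T_0}.$$
Since $|\langle s,f'_{T_0}\rangle|\le2k$, we have $\|f''\|_\infty\le3$, $\|f'-f''\|_1\le4k$ and $\|f'-f''\|^2=O(k)$. Lemma A.1 gives $Q(f'-f'')=O(\kappa k)$.

The vector $g=\tau f''/3$ is supported on $T_0$, has $|g_i|\le|h_i|$, and is orthogonal to $\operatorname{sign}(h)$. So Lemma 4.4 applies with $\eta=\tau$. As $|H|=O(k)$ by (6), it gives
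$$q\|f''\|^2\le Q(f'')+O(k/\tau+\kappa k)=Q(f'')+O(\kappa|T|/t).$$
By the triangle inequality, $\sqrt q\|f'\|\le\|Af'\|+O(\sqrt{\kappa|T|/t})$. Therefore
$$f^\top Wf=q\|f'\|^2-Q(f')\le O(t^{-1/2})\,\kappa|T|.\tag{8}$$

By semidefinite duality, the value of (5) is the maximum of $\langle W,\Sigma\rangle$ over $\Sigma\succeq0$ with $\Sigma_{ii}\le1$. Draw $f\sim\mathcal N(0,\Sigma)$, and clip its entries at $\pm4\sqrt{\log t}$ to get $\bar f$. Then $\mathbb E\|f-\bar f\|^2=O(t^{-8})|T|$. Also $\|W\|=O(t\kappa)$, by Lemma A.1 and $|T|=O(t^2k)$. Using (8),
$$\langle W,\Sigma\rangle\le\mathbb E\bar f^\top W\bar f+2\|W\|\,\mathbb E\big[\|f\|\|f-\bar f\|\big]\le O(t^{-1/2}\log t)\,\kappa|T|.\qquad∎$$

The vector $h_S$ is close to the null space of $A$, so a well-conditioned set cannot contain much more than half of it. This gives the following.

**Corollary 4.7.** $\langle s_B,h\rangle\le-\epsilon k/5$.

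*Proof.* Let $\beta=\|h_{S\cap B}\|^2/\|h_S\|^2$. By (6) and Lemma A.1, $\|Ah_S\|\le\|Ah\|+\|Ah_{S^c}\|=O(\sqrt k)$. Applying (1) to $h_{S\cap B}-\beta h_S$ gives
$$\|Ah_{S\cap B}\|\le\sqrt{\kappa\beta(1-\beta)}\,\|h_S\|+O(\sqrt k).$$
Next, subtract from $h_{S\cap B}$ its projection on $s_B$. This projection has $\ell_1$ norm $O(k)$ and squared norm $O(k^2/|B|)=O(k/t)$, so its image under $A$ has norm $O(\sqrt k)$. Lemma 4.6 then gives
$$\|Ah_{S\cap B}\|\ge\sqrt{(1/2-\epsilon/10)\kappa\beta}\,\|h_S\|-O(\sqrt k).$$
The two bounds imply $\beta\le1/2+\epsilon/10+o(1)$.

By (6), $\|h_{S\cap B}\|_1=\beta k+o(k)$. On $B\setminus S$ we have $s_ih_i=-u_i$. Lemmas 4.5 and 4.6, with (7), give $u(B\setminus S)\ge(1/2+\epsilon/3-o(1))k$. Hence $\langle s_B,h\rangle\le(\epsilon/10-\epsilon/3+o(1))k$. ∎

We can now combine these results.

*Proof of Theorem 3.1.* It suffices to show that some output of Solve is accurate. Indeed, truncation at most doubles its error, so the smallest residual in step 4 is $O(t^5\xi)$. By (1), the returned vector then has error $O(t^5\xi)$.

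Suppose no output is accurate, and take $h,\tau,B$ as above. Let $\eta$ be the power of two in $[\sqrt t\,\tau,2\sqrt t\,\tau)$, which is tried in step 3. Let $h'$ be $x^*-\mathrm{Solve}(\eta s_B)$, rescaled so that $\|h'_{S^c}\|_1=k$. Then $(h',|h'_{S^c}|)$ is admissible, and (4) gives
$$\langle\sigma,h'\rangle+\eta\langle s_B,h'\rangle\ge k.\tag{9}$$
Lemma 4.2 gives $\|h'_S\|^2\le k+O(k/t)$, so $\|h'\|_1\le3k$. Hence $\langle\sigma,h'\rangle\ge(1-3\eta)k$ and $\|h'_S-\sigma\|^2=o(k)$.

We apply Lemma 4.4 to $\bar h=(h+h')/2$ and $g=(h-h')/2$, for which $u=(|h|+|h'|)/2$. By Cauchy–Schwarz, $\|\bar h_S\|^2\ge(1-3\eta)k$. The coordinates outside $S$ with $|h'_i|>10|h_i|$ carry at most $k/10$ of the mass of $|h|$. So by Lemma 4.5, those with $u_i\le6\tau$ have $u$-mass at least $(0.45-0.1)k/2>k/8$, as required.

Since $Q(g)\le t^{-8}k$ and $d_i\ge q$ on $B$, the lemma and (7) give
$$\|g_{B\setminus S}\|_1\le O(\eta k)+\sqrt{|T|\cdot O(\eta k)/q}=O(t^{-1/4}k).$$
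Also $\|g_S\|_1=o(k)$, because both $h_S$ and $h'_S$ are close to $\sigma$. Corollary 4.7 therefore implies $\langle s_B,h'\rangle\le-\epsilon k/6$.

By (9), $\langle\sigma,\bar h\rangle\ge(1+\epsilon\eta/12)k$, so $\|\bar h_S\|^2\ge(1+\epsilon\eta/6)k$. But Lemma 4.4 gives $\|\bar h_S\|^2\le k+O(\tau k)$. As $\eta\ge\sqrt t\,\tau$, this is a contradiction for large $t$. ∎

## 5 Necessity of the Condition

We first construct an ideal sensing matrix that depends on the unknown support. We then approximate it using single-index samples.

### 5.1 An ideal instance

Fix $2\le q_1<q_2<L$ and rationals $a>0$ and $b\in(0,1)$. Put $p_j=L-q_j$, $c=\sqrt{p_2/p_1}$, $k_1=(1-b)k$ and $k_2=bk$.

Split the coordinates into two blocks, $x=(x^{(1)},x^{(2)})$, of sizes $N_1\ge k_1$ and $N_2=k_2(1+a)/a$. Block $j$ contains a set $S_j$ of size $k_j$. Let $\phi=(1+a)\mathbf 1_{S_2}-a\mathbf 1$ on block 2. It has mean zero, and $\|\phi\|^2=(1+a)k_2$. With $\alpha=\alpha(x)$ the average of $x$ over $S_1$, define
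$$A_0x=\Big(\sqrt{q_1}\,(x^{(1)}-\alpha\mathbf 1_{S_1}),\ \ \sqrt{q_2}\,(x^{(2)}-\alpha\phi),\ \ \Gamma(x)\Big),$$
where
$$\Gamma(x)=\frac{\sqrt{p_1}\,\mathbf 1^\top x^{(1)}+\sqrt{p_2}\,\mathbf 1^\top x^{(2)}}{\sqrt{tk}}.$$
For $x^*=(\mathbf 1_{S_1},(1+a)\mathbf 1_{S_2})$, the vector $A_0x^*$ does not depend on $S_1$ or $S_2$.

**Lemma 5.1.** Suppose that

- (i) $(c+q_2a)^2\le\dfrac{q_2-1}{q_1-1}$;
- (ii) $\dfrac t{p_1}+\dfrac{t-1}{q_1-1}\le1+b\Big[q_2a-2(1-c)-\dfrac{(1-c)^2}{q_2-1}\Big]$;
- (iii) $q_2(1+a)\le2(1-b)\sqrt{p_1p_2}$ and $\Delta:=q_1(1-b)-q_2(1+a)b>0$.

Then $A_0$ satisfies (1) with $\kappa_0=L+t(q_2a)^2/\Delta$.

*Proof.* Let $x$ be $tk$-sparse.

*Lower bound.* The case $\alpha=0$ is immediate, so scale to $\alpha=1$. Put $\nu=1/(q_1-1)\le1$. We use
$$\Gamma(x)^2\ge2\big(\mathbf 1^\top x^{(1)}+c\,\mathbf 1^\top x^{(2)}\big)-tk/p_1,$$
and add the nonpositive quantity $\nu(\|x\|_0-tk)$. This shows that $\|A_0x\|^2-\|x\|^2+tk/p_1+\nu tk$ is at least the sum of the terms below, where $\nu_i=\nu\mathbf 1[x_i\ne0]$.

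| Coordinate | Term | Lower bound |
|---|---|---|
| block 1, outside $S_1$ | $(q_1-1)x_i^2+2x_i+\nu_i$ | $0$ |
| $S_1$ | $(q_1-1)(x_i-1)^2+1+\nu_i$ | $1+\nu$ |
| block 2, outside $S_2$ | $q_2(x_i+a)^2-x_i^2+2cx_i+\nu_i$ | $q_2a^2$ |
| $S_2$ | $q_2(x_i-1)^2-x_i^2+2cx_i+\nu_i$ | $2c-1-\frac{(1-c)^2}{q_2-1}+\nu$ |

For $x_i\ne0$ these bounds follow by completing squares, using (i) in the third row. For $x_i=0$ they follow from $q_j\ge2$ and $c\le1$. The third row has $k_2/a$ coordinates. Summing and applying (ii) gives $\|A_0x\|^2\ge\|x\|^2$.

*Upper bound.* Let $\tilde x$ be $x$ with block $j$ multiplied by $\sqrt{p_j}$. Put $V=\|\tilde x\|^2-\Gamma(x)^2$ and $F_j=\sum_{i\in S_j}\tilde x_i$. Expanding,
$$\|A_0x\|^2-L\|x\|^2=\Big[-V-\frac{2q_2(1+a)F_1F_2}{k_1\sqrt{p_1p_2}}\Big]+\Big[2q_2a\alpha\,\mathbf 1^\top x^{(2)}-\Delta k\alpha^2\Big].$$
The second bracket is at most $(q_2a\,\mathbf 1^\top x^{(2)})^2/(\Delta k)\le t(q_2a)^2\|x\|^2/\Delta$.

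It remains to show that the first bracket is nonpositive. By sparsity, $V$ is at least the sum of squared deviations of the nonzero entries of $\tilde x$ from their mean. This settles the case $F_1F_2\ge0$. Otherwise, let $m_j$ count the nonzero entries in $S_j$. Then
$$V\ge\frac{m_1m_2}{m_1+m_2}\Big(\frac{|F_1|}{m_1}+\frac{|F_2|}{m_2}\Big)^2\ge\frac{4|F_1F_2|}k,$$
and (iii) completes the proof. ∎

### 5.2 The reduction

**Lemma 5.2.** Under Assumption 2.2 and the hypotheses of Lemma 5.1, $(t,\kappa)$ is not tractable for any $\kappa>\kappa_0$.

*Proof.* Suppose it is tractable with constant $C$. Take a small rational constant $\rho>0$, and put $\rho_1=\rho$ and $\rho_2=a/(1+a)$. Let $\mathcal D_j$ be the law of
$$\frac{\mathrm{Bernoulli}(\rho_j)-\rho_j+\mathcal N(0,\rho^2)}{\sqrt{\rho_j(1-\rho_j)+\rho^2}},$$
with independent summands. It has mean zero and variance one. As a mixture of Gaussians of variance less than one, it has a bounded density $\psi_j$ with respect to $\mathcal N(0,1)$.

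For a small constant $c_0>0$, let the channel output $j\in\{1,2\}$ with probability $c_0\psi_j(Z)$, and $0$ otherwise. Given label $j$, the variable $Z$ has law $\mathcal D_j$. By subtraction, it also has mean zero and variance one given label $0$. So the generative exponent is at least three.

For large $n$, choose $k\in[n/\rho,2n/\rho]$ so that the numbers $k_j$ and $N_j=k_j/\rho_j$ are integers. With probability $1-o(1)$, a set of $O(n)$ samples contains $N_j$ samples with label $j$. Let $U_j$ have their covariates, divided by $\sqrt{N_j}$, as rows. Then
$$U_j=v_j\theta^\top+G_j/\sqrt{N_j},$$
where $\sqrt{N_j}\,v_j$ has i.i.d. entries from $\mathcal D_j$, and $G_j$ has i.i.d. $\mathcal N(0,I-\theta\theta^\top)$ rows.

Let $S_j$ consist of the rows whose Bernoulli variable equals one, adjusted in $o(n)$ places to have size $k_j$. Write $o_\rho(1)$ for a constant that tends to zero with $\rho$. By the law of large numbers, with probability $1-o(1)$,
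$$\|v_1-\mathbf 1_{S_1}/\sqrt{k_1}\|\le o_\rho(1),\qquad\|v_2-\phi/\|\phi\|\|\le o_\rho(1).$$

An $m\times n$ standard Gaussian matrix has norm above $\sqrt m+\sqrt n+r$ with probability at most $2e^{-r^2/2}$ [14]. Hence $\|U_j\|\le3$ with probability $1-o(1)$. By a union bound, with the same probability every submatrix formed by $tk$ rows of $G_1/\sqrt{N_1}$ has norm $O(\sqrt{\rho\log(1/\rho)})$. So all $tk$-sparse $x$ satisfy
$$\|U_1^\top x^{(1)}-\sqrt{k_1}\,\alpha(x)\theta\|\le o_\rho(1)\|x\|.\tag{10}$$

From the samples we can compute the map
$$Ax=\Big(\sqrt{q_1}\,(x^{(1)}-U_1U_1^\top x^{(1)}),\ \ \sqrt{q_2}\,\Big(x^{(2)}-\sqrt{\tfrac{(1+a)k_2}{k_1}}\,U_2U_1^\top x^{(1)}\Big),\ \ \Gamma(x)\Big).$$
The bounds above give $\|Ax-A_0x\|\le\gamma\|x\|$ for $tk$-sparse $x$, where $\gamma=o_\rho(1)$. Rounding errors can be absorbed in $\gamma$. For small $\rho$, the matrix $A/(1-\gamma)$ therefore satisfies (1) with constant $\kappa$.

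The known vector $y=A_0x^*/(1-\gamma)$ is a measurement of $x^*$ with noise $\xi=O(\gamma\sqrt k)$. The recovery algorithm returns $\hat x$ with error $O(C\gamma\sqrt k)$. By (10), $U_1^\top\hat x^{(1)}/\sqrt{k_1}$ is then within $o_\rho(1)$ of $\theta$. This happens with probability $2/3-o(1)$, which contradicts Assumption 2.2 for small $\rho$. ∎

*Proof of Theorem 3.2.* It remains to choose the parameters. Put $c'=\sqrt{(q_2-1)/(q_1-1)}$. Equality in (i) means $q_2a=c'-c$, and the bracket in (ii) then equals $c+c'-2-(1-c)^2/(q_2-1)$. In (a) and (b) we verify (ii) and (iii) strictly at this value of $a$, and then decrease $a$ slightly to a rational.

(a) We may assume that $\epsilon<1/2$ is rational. Take
$$q_1=2t-1,\quad q_2=2t+1,\quad b=\tfrac12-\tfrac\epsilon3,\quad\lambda=\tfrac12-\tfrac{2\epsilon}3,\quad L=4t-1-\lambda/t.$$
Then $c=(1-1/t)^{1/2}+O(t^{-3})$ and $c'=(1-1/t)^{-1/2}$. Up to $O(t^{-3})$, the two sides of (ii) are $1+\lambda/(4t^2)$ and $1+b/(4t^2)$, so (ii) holds for large $t$. Since $b<1/2$, (iii) holds with $\Delta=\Theta(t)$. As $q_2a=O(1/t)$, we get $\kappa_0=L+O(t^{-2})$, which is below the stated value.

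(b) Take $q_1=t+\sqrt{t^2-t}$, $q_2=q_1+\gamma$, $b=1/4$ and $L=2q_1-\gamma/(8t)$, for a small $\gamma>0$. Up to $O(\gamma^2)$, the two sides of (ii) are
$$1+\frac\gamma{8q_1^2}\qquad\text{and}\qquad1+\frac\gamma{8q_1(q_1-1)}.$$
Condition (iii) holds strictly at $\gamma=0$. For small $\gamma$ we therefore get $\kappa_0=L+O(\gamma^2)<2q_1$.

(c) Take $q_1=3.4$, $q_2=3.6$, $L=6.81$, $b=0.3$ and $a=0.0196$, so that $c=0.970231\ldots$. In (i), the left side is below $1.0833<13/12$. In (ii), the left side is below $1.00318$ and the right side is above $1.0032$. Condition (iii) holds with $\Delta>1.27$. Thus $\kappa_0<6.818$. ∎

## 6 Conclusion

For restricted isometry of large order, $\ell_1$ minimization is not the best efficient recovery method. Under the generative exponent conjecture, the threshold for stable recovery is $\kappa=4t-1-\frac1{2t}+o(1/t)$. The last term has the same origin in both proofs. A known, well-conditioned set of columns can contain up to half of a hidden support, and no more.

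Several questions remain. Our algorithmic analysis needs large $t$, so the exact threshold for $\delta_{2k}$ is open. Our lower bound relies on an average-case conjecture, and its instances have a small amount of noise. We also do not know whether the algorithm extends to low rank matrices.

## A Supporting Lemmas

Here $A$ satisfies (1) with $\kappa\le4t$, and $|S|=k$.

**Lemma A.1.** Every vector $x$ satisfies
$$\|Ax\|\le\sqrt\kappa\Big(\|x\|+\frac{\|x\|_1}{\sqrt{tk}}\Big),\qquad\|x\|\le\|Ax\|+\frac{6\|x_{S^c}\|_1}{\sqrt k}.$$

*Proof.* The first bound is [12, Proposition 3.5]. For the second, let $r$ be $x_{S^c}$ with its $(t-1)k$ largest entries removed. Then $\|r\|\le\|x_{S^c}\|_1/\sqrt{(t-1)k}$, and $x-r$ is $tk$-sparse. So $\|x\|\le\|Ax\|+\|Ar\|+\|r\|$. Now apply the first bound to $r$. ∎

The next lemma extends (1) to vectors that are sparse only in expectation.

**Lemma A.2.** Let $X$ have independent coordinates and expected support size at most $tk$. With $\gamma=\kappa/(\sqrt{tk}-1)$,
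$$(1-\gamma)\,\mathbb E\|X\|^2\le\mathbb EQ(X)\le(\kappa+\gamma)\,\mathbb E\|X\|^2.$$

*Proof.* Put $K=tk$, and let $x$ have $K'>K$ nonzero entries. Write $Q(x)=\sum_id_ix_i^2+F(x)$. For a uniformly random $K$-subset $J$ of the support,
$$\frac{K'}K\,\mathbb EQ(x_J)=\sum_id_ix_i^2+\frac{K-1}{K'-1}F(x).$$
Both the left side and $\sum_id_ix_i^2$ lie in $[\|x\|^2,\kappa\|x\|^2]$. Hence $|F(x)|\le\frac{K'-1}{K-1}\kappa\|x\|^2$, and $Q(x)$ is within $\frac{K'-K}{K-1}\kappa\|x\|^2$ of that interval.

Conditionally on any one coordinate of $X$, the support size has mean at most $K+1$ and variance at most $K$. Thus $\mathbb E\big[(\|X\|_0-K)_+\|X\|^2\big]\le(1+\sqrt K)\,\mathbb E\|X\|^2$, which gives the claim. ∎

**Lemma A.3.** For $\|v\|_\infty\le1/2$, a point satisfying (4) can be found in polynomial time.

*Proof.* For $\xi=0$, solve a linear program. If $\|y\|\le2\xi$, return $0$.

Otherwise let $\gamma=\xi/(2\|Ax^*\|)<1$. The point $(1-\gamma)x^*$ has residual at most $3\xi/2$. Its objective is below that of $x^*$ by at least $\gamma\|x^*\|_1/2\ge\xi/(4\sqrt\kappa)$. It therefore suffices to minimize $\|x\|_1+\langle v,x\rangle$ subject to $\|Ax-y\|\le3\xi/2$, with additive error $\xi/(4\sqrt\kappa)$ in both the objective and the constraint. The search can be confined to $\|x\|\le\|y\|+\xi$, so the ellipsoid method does this in polynomial time. ∎
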